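# Synthesizing Equilibria for Careful Agents With Multiple Unbounded Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** In careful rational synthesis, agents take turns moving on a finite graph. Each of them wins if his Linear-time Temporal Logic (LTL) objective holds and no common resource is depleted. Condurache, Dima, Jitaru, Oualhadj and Troquard showed that, with two resources, one cannot decide whether some Nash equilibrium meets a given specification. They recovered decidability by bounding the resources.

We obtain positive results for any number of *unbounded* resources. First, for these win-or-lose payoffs, a subgame-perfect equilibrium can always be computed in doubly exponential time, even if the agents care about different resources. It is played by a finite machine that reads the resource levels up to a threshold. Second, if all agents care about all resources, its outcome can be chosen to avoid depletion as soon as some play does. Third, we call a specification robustly solvable if some Nash equilibrium meets it whatever secondary objectives the losing agents pursue. For arbitrary LTL specifications, robust solvability is 2EXPTIME-complete. It lies between non-cooperative and cooperative solvability, which are both undecidable.

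## 1 Introduction

Autonomous agents that share water, power or raw material affect each other whenever they act. A joint plan for such agents is useful only if none of them gains by abandoning it, and if it does not exhaust what they share. Rational synthesis [10, 14] addresses the first requirement. Its cooperative form asks for one equilibrium that satisfies a specification. Its non-cooperative form asks for a controller under which all equilibria do.

The second requirement was added in [8, 9]. A *careful* agent is satisfied only if his temporal objective holds and the resources stay non-negative. Cooperative synthesis for careful agents is decidable with one resource [8]. Condurache, Dima, Jitaru, Oualhadj and Troquard [7] proved that it is undecidable with two, and 2EXPTIME-complete when storage is bounded. Brice, Raskin and van den Bogaard [4] later proved undecidability results for private resources. These also cover *subgame-perfect* equilibria, which are plans that remain equilibria after every history. They showed as well that such equilibria may need infinite memory to achieve a given payoff.

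On the positive side, subgame-perfect equilibria exist for all Borel win-or-lose objectives [22, 11]. The proof repeatedly fixes the winning strategies of individual players. It is effective on finite arenas with ω-regular objectives, but transfinite in general. Finite-memory Nash equilibria are known for bounded energy levels [15], and for games in which each player's sole objective is to preserve his own resource [3].

These results do not say whether anything can be synthesized for agents with temporal objectives and several unbounded resources. Two examples show where the difficulty lies.

**Example 1.** A controller owns the initial state $a$, and a careful carrier owns $b$. The states $L$ and $R$ are sinks with loops of cost zero. There are two resources, both initially $0$.

| Edge | $a\to a$ | $a\to b$ | $b\to L$ | $b\to R$ |
|---|---|---|---|---|
| Cost | $(+1,+1)$ | $(0,0)$ | $(-1,0)$ | $(0,-1)$ |

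The specification is to reach $L$, and the carrier wants to reach $L$ or $R$. There is no non-cooperative solution, because $R$ is affordable whenever $L$ is. But the controller can loop once and ask the carrier to go to $L$. The carrier wins by complying, and would still win with larger stocks.

**Example 2.** Now let the carrier want only $R$, and let $b\to R$ cost $(0,-2)$. The same play is still a cooperative solution, since $R$ is unaffordable. This time the carrier gains nothing by complying, and one more unit of the second resource would make him deviate. Such upper bounds on the resources are what simulate the tests of a counter automaton in [7].

We build equilibria from arrangements of the first kind, which we call *pacts*. A pact may recruit agents as the play goes on and dictate their moves. In return, every recruit must win, whatever the other agents do. Unlike equilibria, pacts survive an increase of the resources. We prove three results with them. All concern turn-based games with perfect information, pure strategies and LTL objectives.

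- **Equilibria can be computed** (Theorem 12). For win-or-lose payoffs, a subgame-perfect equilibrium can be computed in doubly exponential time. It is played by a finite machine that reads the levels up to a threshold. Each agent may care about any subset of the resources.
- **Careful agents can always preserve the resources, if any play does** (Theorem 13). More generally, cooperative synthesis for careful agents is decidable whenever each agent's objective implies the specification.
- **Robust synthesis is decidable** (Theorem 16). It is 2EXPTIME-complete to decide whether the specification has a Nash solution for every choice of secondary objectives of the losing agents. Every instance with a non-cooperative solution passes this test. For every instance that passes it, we compute a subgame-perfect cooperative solution.

To our knowledge, no algorithm was known for constructing subgame-perfect equilibria in these games. Section 7 shows that the first result fails if the machine cannot read the levels, or if losing agents strictly prefer to avoid depletion.

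## 2 Games with resources

We write $[d]=\{1,\dots,d\}$. For a vector $x$, we write $x\wedge K$ for the vector in which every entry above $K$ is replaced by $K$.

### 2.1 Arenas and strategies

**Arenas.** The players are the *controller* $0$ and the *agents* $1,\dots,n$, with $n\ge1$. An arena is a finite graph $(S,E)$ with an initial state $s_0$ and a labelling by atomic propositions. Every state has an owner and at least one successor. The controller may own no state, as in [7].

**Profiles.** A *history* is a non-empty finite path, and a *play* is an infinite path. A *strategy* of player $i$ chooses a successor after every history that ends in a state of $i$. A *profile* $\sigma$ has one strategy for each player. Its *outcome after* a history $h$ is the play that extends $h$ by following $\sigma$. A *deviation of $i$ after $h$* is a play that extends $h$ and in which, after $h$, all players other than $i$ follow $\sigma$.

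### 2.2 Objectives and resources

**Levels.** There are $d\ge1$ resources and a function $\mathrm{cost}:E\to\mathbb Z^d$, given in binary. Let $W\ge 1$ bound the absolute values of the costs. A *level* is a vector $x\in(\mathbb N\cup\{\bot\})^d$, and a *configuration* is a pair $(s,x)$. The initial configuration is $c_0=(s_0,\vec 0)$.

Taking an edge adds its cost to the level. An entry that would become negative becomes $\bot$ and remains so; that resource is *depleted*. We set $\bot\wedge K=\bot$. A play is *sustainable* if it depletes no resource.

**Winning plays.** Player $i$ has an LTL objective $\mathrm{Obj}_i$ and cares about a set $R_i\subseteq[d]$ of resources. His set $\mathrm{Win}_i$ of winning plays consists of those that satisfy $\mathrm{Obj}_i$ and deplete no resource of $R_i$. He is *careful* if $R_i=[d]$. The controller is always careful, and $\mathrm{Obj}_0$ is the *specification*.

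**Streett objectives.** A play satisfies a *Streett pair* $(\mathrm{Req},\mathrm{Resp})$ of sets of states if it visits $\mathrm{Req}$ finitely often or $\mathrm{Resp}$ infinitely often. A Streett objective is a conjunction of pairs. Every LTL formula has an equivalent deterministic Streett automaton with doubly exponentially many states and exponentially many pairs, computable in doubly exponential time [21].

We take the product of the arena with these automata. From now on all objectives are Streett objectives, with $m$ pairs in total. On the graph of configurations, each $\mathrm{Win}_i$ is then Borel and *prefix-independent*: removing a finite prefix of a play does not change who wins it.

### 2.3 Solution concepts

A profile is *in equilibrium at* $h$ if every player who loses the outcome after $h$ also loses all his deviations after $h$. It is a *Nash equilibrium* if it is in equilibrium at the initial history. It is a *subgame-perfect equilibrium* (SPE) if it is in equilibrium at every history.

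A *gauge machine* is a finite deterministic automaton with output, together with a threshold $K$. In configuration $(s,x)$ it reads $(s,x\wedge K)$ and outputs a successor of $s$. It thus defines a profile. The threshold limits only what the machine sees. The resources themselves are unbounded.

### 2.4 Three synthesis problems

**Cooperative synthesis.** A *cooperative solution* is a Nash equilibrium from $c_0$ whose outcome is in $\mathrm{Win}_0$. For careful agents, this is the problem of [7].

**Non-cooperative synthesis.** A *non-cooperative solution* is a strategy $\sigma_0$ of the controller with the following property. Every profile that contains $\sigma_0$, and from which no agent gains by deviating, has its outcome in $\mathrm{Win}_0$.

**Robust synthesis.** Let $F=(F_1,\dots,F_n)$ be Borel sets of plays from $c_0$, called *secondary objectives*. Agent $i$ receives payoff $2$ on $\mathrm{Win}_i$, payoff $1$ on $F_i\setminus\mathrm{Win}_i$, and payoff $0$ elsewhere. A *solution for $F$* is a profile whose outcome is in $\mathrm{Win}_0$, and such that no agent can increase his payoff by changing his own strategy. The game is *robustly solvable* if it has a solution for every $F$. The solution may depend on $F$. Cooperative synthesis is the case where every $F_i$ is empty.

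## 3 Pacts

Resources play no role in this section. A *game* $G$ is here any countable graph in which every vertex has an owner and a finite, non-zero number of successors. Each of the finitely many players has a prefix-independent Borel set of winning plays. A player is *active* if he owns a vertex with at least two successors.

### 3.1 Definition and closure properties

A *tree from* $v$ is a non-empty, prefix-closed set $T$ of histories from $v$ with no maximal element. Its *branches* are the plays all of whose prefixes lie in $T$. The game $G|T$ has vertex set $T$, and its edges are the one-step extensions within $T$. Owners and winning plays are inherited from $G$ through last vertices.

A *pact for $k$ from $v$* is a tree $T$ from $v$, with a set $M(h)$ of *members* for each $h\in T$, such that:

- **(P1)** $k\in M(v)$, and $M(h)\subseteq M(h')$ whenever $h$ is a prefix of $h'$.
- **(P2)** If the owner of the last vertex of $h$ is in $M(h)$, then exactly one one-step extension of $h$ is in $T$. Otherwise all of them are.
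- **(P3)** Every branch through $h$ is won by every member of $M(h)$.

Let $U_k$ be the set of vertices from which $k$ has a pact. If $T$ is a pact for an active player $j$, then $G|T$ has fewer active players than $G$. Indeed, $j$ has no choice left, and nobody acquires one.

**Lemma 3.**

1. Let $T$ be a pact for some player from $v$. If $k$ has a pact from the root of $G|T$, then $v\in U_k$.
2. If $v\notin U_k$ and $k$ owns $v$, then no successor of $v$ is in $U_k$.
3. If $v\notin U_k$, then the other players have a joint strategy from $v$ under which every play avoids $U_k$ and is lost by $k$. We call it a *punishment* of $k$.

*Proof.* For item 1, let $(T,M)$ be the first pact and $(T',M')$ the second. We view $T'$ as a subset of $T$, and give $h\in T'$ the members $M(h)\cup M'(h)$. An owner outside this union keeps all his moves, and an owner inside it keeps exactly one. Conditions (P1) and (P3) are inherited from the two pacts.

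Now suppose that $k$ has a strategy from $v$ under which every play is won by $k$ or visits $U_k$. Follow it, with $k$ as the only member, and continue with a pact for $k$ at the first visit to $U_k$. By prefix-independence this is a pact, so $v\in U_k$. Item 2 follows directly, and item 3 follows by Borel determinacy [16]. ∎

The next lemma says that an equilibrium inside a pact needs no threats outside it.

**Lemma 4.** Let $T$ be a pact and $\tau$ an SPE of $G|T$ from its root. Every profile of $G$ that agrees with $\tau$ on $T$ is in equilibrium at every $h\in T$.

*Proof.* Let $i$ lose the outcome after $h$, and let $\pi$ be a deviation of $i$ after $h$. If $\pi$ is a branch of $T$, then $i$ loses it because $\tau$ is an SPE.

Otherwise, let $h'$ be the last prefix of $\pi$ in $T$. The next move is not prescribed by $\tau$, so it is made by $i$. By (P2), $i\in M(h')$. By (P3), $i$ wins the outcome of $\tau$ after $h'$. This outcome is a deviation of $i$ after $h$ inside $G|T$, which contradicts the fact that $\tau$ is an SPE. ∎

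### 3.2 From pacts to equilibria

We add a dummy player $*$ who owns no vertex and never wins, so that $U_*=\emptyset$. Let $U$ be the union of the sets $U_j$ over the *active* players $j$.

**Proposition 5.** If $v\notin U_k$, then there is an SPE from $v$ whose outcome is lost by $k$.

*Proof.* We use induction on the number of active players. If there is none, then $U$ is empty and the argument below does not use the induction hypothesis.

**Construction.** We define profiles $\sigma^{k,v}$ simultaneously for all pairs with $v\notin U_k$. The play proceeds in phases, each labelled with such a pair. The profile $\sigma^{k,v}$ starts in phase $(k,v)$.

*Pact phase: $v\in U$.* Choose a pact $T$ from $v$ for an active player. By Lemma 3(1), $k$ has no pact from the root of $G|T$. By induction, $G|T$ has an SPE $\tau$ whose outcome is lost by $k$. The players follow $\tau$. If a move to some vertex $u$ leaves $T$, then phase $(*,u)$ starts.

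*Punishment phase: $v\notin U$.* The other players follow a punishment of $k$ from $v$. Player $k$ is prescribed a fixed successor at each of his vertices. After a move to a vertex $u$:

- if the move was made by a player $i\ne k$ and was not the prescribed one, then phase $(i,u)$ starts;
- otherwise, if $u\in U$, then the pact phase $(k,u)$ starts;
- otherwise, the current phase continues.

The new labels are legitimate. In the first case, $i$ is active and has left a vertex outside $U$, hence outside $U_i$. So $u\notin U_i$ by Lemma 3(2). In the second case, $u\notin U_k$ because the punishment avoids $U_k$.

**Correctness.** Call a history *hopeless* for $i$ if $i$ loses all his deviations after it. By prefix-independence, we may ignore what precedes the current phase.

(a) By Lemma 4, the profile is in equilibrium at every history of a pact phase $(k,v)$. Since $k$ loses the outcome of $\tau$, the first history of this phase is hopeless for $k$.

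(b) Every history of a punishment phase $(k,v)$ is hopeless for $k$. A deviation of $k$ that stays in the phase forever is compatible with the punishment. Any other deviation of $k$ starts a pact phase $(k,u)$, and (a) applies.

So the first history of *every* phase $(k,v)$ is hopeless for $k$. In particular, $k$ loses the outcome of $\sigma^{k,v}$.

(c) Let $h$ lie in a punishment phase $(k,v)$, and let $i\neq k$ lose the outcome after $h$. Consider a deviation of $i$ that first leaves this outcome after the prefix $h'$. If $h'$ is in the same phase, then the move of $i$ starts a phase $(i,u)$, and $i$ loses. Otherwise $h'$ is in the pact phase that follows, since prescribed moves never end a pact phase. The outcomes after $h$ and $h'$ coincide, so $i$ loses by (a).

The profile is therefore in equilibrium at every history. ∎

**Proposition 6.**

1. If $v\in U_k$, then there is an SPE from $v$ whose outcome is won by $k$.
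2. For every play $\rho$ from $v$, there is an SPE from $v$ whose outcome either is $\rho$ or is won by some player.

*Proof.* For item 1, let $T$ be a pact for $k$. By Proposition 5 applied to $*$, the game $G|T$ has an SPE. Follow it, and switch to $\sigma^{*,u}$ if a move to $u$ leaves $T$. This is an SPE by Lemma 4, and $k$ wins its outcome by (P3).

For item 2, prescribe $\rho$ until it first reaches a vertex of $U$, if it ever does. This vertex is in some $U_j$, and there we switch to the SPE of item 1 for $j$. If a player $i$ leaves $\rho$ earlier by moving to $u$, then $u\notin U_i$ by Lemma 3(2), and we switch to $\sigma^{i,u}$.

The profile is in equilibrium at all histories from a switch onwards. Consider an earlier history and a player who loses the outcome. If he first deviates before $U$ is reached, the resulting history is hopeless for him. If he first deviates later, he deviates from an SPE whose outcome he loses. He loses in both cases. ∎

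## 4 Zero-sum energy games

We will compute pacts and punishments by solving two-player games. For parity conditions, these games were studied in [1, 5, 12] and shown to be 2EXPTIME-complete in [6]. We need explicit strategies for both players, uniformly in the initial level, so we derive them here. The techniques are those of [2, 6, 12, 13] and of Rackoff [20].

An *energy game* $Z$ has $N$ vertices divided between Eve and Adam, edge weights in $[-W,W]^d$, and Streett pairs $(\mathrm{Req}_l,\mathrm{Resp}_l)$ for $l\le m$. Eve wins a play with *credit* $x\in\mathbb N^d$ if it satisfies all pairs and $x$ plus the weight of each prefix is non-negative. A *good sink* has only a loop of weight $\vec0$ and belongs to no pair. A *bad sink* has only a loop of weight $(-1,\dots,-1)$.

We use two published facts about games without Streett pairs.

- **(F1)** [13, Lemma 3.1 of the arXiv version]. Consider a game with $N$ vertices and weights in $[-W,W]^D$, in which every cycle contains a vertex of Eve. Suppose that Eve has a strategy from $v$ under which the weights of the prefixes of each play are bounded. Then she has one that bounds their entries by $(4NW)^{2(D+2)^3}$ in absolute value.
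- **(F2)** [2, Lemma 19]. If no credit lets Eve win from $v$, then Adam has a positional strategy that wins from $v$ against every credit.

A strategy of Eve is *$b$-tight* if every finite segment of every compatible play satisfies two conditions:

- its weight is at least $-b$ in each coordinate;
- for each $l$, if it avoids $\mathrm{Resp}_l$, then it visits $\mathrm{Req}_l$ at most $b$ times.

Such a strategy wins with credit $(b,\dots,b)$. Put $B(N)=2\,(8N^2W)^{2(d+m+2)^3}$.

**Lemma 7.** If Eve wins from $v$ with some credit, then she has a $B(N)$-tight strategy from $v$.

*Proof.* Call a closed walk *good* if its weight is non-negative and it meets $\mathrm{Resp}_l$ whenever it meets $\mathrm{Req}_l$.

Consider the tree of a winning strategy. On each branch, choose infinitely many occurrences of one vertex, so that exactly the recurrent vertices appear between any two of them. By Dickson's lemma, two of these occurrences enclose a good closed walk. Cut each branch as soon as such a walk is completed. By König's lemma the remaining tree is finite. Redirect the last edge of each branch to the start of its good closed walk.

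We obtain a finite graph, with $t$ nodes say, that describes a strategy of Eve. It is a tree with back edges. So the multiset of edges of any closed walk is a sum of the good closed walks associated with its back edges. All its closed walks are therefore good, and the strategy is $tW$-tight.

To bound the constant, add $m$ coordinates and subdivide each edge $(u,u')$ by a new vertex of Eve.

- The first half of the edge carries the original weight, and $-1$ in coordinate $d+l$ if $u\in \mathrm{Req}_l$. The second half has weight zero.
- For each $r\le d$, the new vertex has a loop that subtracts $1$ from coordinate $r$.
- For each $l$ with $u\in\mathrm{Resp}_l$, it has a loop that adds $1$ to coordinate $d+l$.

Eve follows her tight strategy, and uses the loops to bring a coordinate back to $0$ whenever they allow it. This keeps all coordinates bounded. The new game has at most $2N^2$ vertices, so by (F1) she can bound them by $B(N)/2$. The strategy that does so never stays in the loops forever. Erasing the loops gives a $B(N)$-tight strategy in $Z$. ∎

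**Lemma 8.** One can compute $K\le(2NW)^{(d+m+2)^{O(d)}}$ such that, whenever Eve wins from $v$ with credit $x$, she does so with a $K$-tight strategy.

*Proof.* A strategy *protects* $I\subseteq[d]$ from $x$ if, starting with credit $x$, it keeps the coordinates in $I$ non-negative. We define $b_0,\dots,b_d$ so that, whenever Eve wins from $(v,x)$ and $|I|=t$, she has a $b_t$-tight strategy from $v$ that protects $I$ from $x$. By Lemma 7 we can take $b_0=B(N)$.

Let $|I|=t+1$ and $b=b_t$. If $x_r\ge b$ for some $r\in I$, then the strategy for $I\setminus\{r\}$ also protects $r$, by tightness.

Otherwise, record the coordinates in $I$ in the vertices, keeping the weights and pairs. This gives vertices $(u,y)$ with $y\in[-W,b+W)^I$. Turn $(u,y)$ into a sink when $y\notin[0,b)^I$. The sink is good if Eve wins $Z$ from $u$ with some credit that agrees with $y$ on $I$, and bad otherwise.

Her winning strategy from $(v,x)$ also wins this game. By Lemma 7 she has a $b'$-tight strategy in it, where $b'=B(N(b+2W)^d)$. This strategy avoids the bad sinks. At a good sink some $y_r$ is at least $b$, and she switches to the strategy of the first case. The combined strategy protects $I$ and is $(b+b')$-tight.

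Set $b_{t+1}=b+b'$ and $K=b_d$. The bound follows from $b_{t+1}\le b_t^{\,O(d(d+m+2)^3)}$. ∎

**Proposition 9.** Eve wins from $(v,x)$ if and only if she wins from $(v,x\wedge K)$. In time $(2NW)^{(d+m+2)^{O(d)}}$ one can compute, for every $v$ and every $y\in[0,K]^d$, a finite-memory strategy of Eve or of Adam that wins from $(v,x)$ for all $x$ with $x\wedge K=y$.

*Proof.* **Eve's strategies.** Consider the finite safety game that records the level, discarding any excess above $K$. It also records, for each $l$, the number of visits to $\mathrm{Req}_l$ since the last visit to $\mathrm{Resp}_l$. Eve loses if a recorded level becomes negative or a count exceeds $K$.

Start it with level $x\wedge K$. Each recorded level is then either the true level, or $K$ plus the weight of a suffix of the history. So a $K$-tight winning strategy from $(v,x)$ wins the safety game. Conversely, a winning strategy in the safety game wins $Z$ with every credit at least $x\wedge K$. With Lemma 8, this proves the first claim. Solving the safety game, which has $N(K+1)^{d+m}$ safe positions, gives Eve's strategies.

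**Adam's strategies.** Let $\widehat Z$ record the level in its vertices, replacing an entry *permanently* by $\omega$ once it is at least $K$. Vertices with a negative entry are bad sinks. Otherwise the weights and pairs are those of $Z$. Write $y[t]$ for $y$ with $\omega$ replaced by $t$.

We claim that if Eve wins $\widehat Z$ from $(u,y)$ with some credit $(t,\dots,t)$, then she wins $Z$ from $(u,y[K])$. We use induction on the number of finite entries of $y$.

From $(u,y[t+K])$ in $Z$, she copies her strategy until a new $\omega$ appears. Up to and including that step, no level is negative, and the coordinates where $y$ is $\omega$ stay at least $K$. If no new $\omega$ appears, she wins. If one appears at $(u',y')$, then the true level is at least $y'[K]$, and she wins $\widehat Z$ from $(u',y')$ with some credit. The induction hypothesis lets her win from there. So she wins from $(u,y[t+K])$, and hence from $(u,y[K])$. This proves the claim.

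Suppose now that Eve does not win from $(v,x)$. By the claim, no credit lets her win $\widehat Z$ from the corresponding vertex, which depends only on $v$ and $x\wedge K$. Let $\widehat B=B(|\widehat Z|)$, where $|\widehat Z|$ is the number of vertices.

Replace each pair by a new resource that loses $1$ on leaving $\mathrm{Req}_l$ and gains $\widehat B+1$ on leaving $\mathrm{Resp}_l$. Keeping this resource bounded below implies the pair, and a $\widehat B$-tight strategy does keep it bounded below. By Lemma 7, the replacement does not change whether Eve wins with some credit. This remains true after deleting edges of Adam. So (F2) holds for $\widehat Z$ and for all these subgames.

We can therefore fix Adam's edges one vertex at a time, each time choosing an edge for which Eve still loses with every credit. By Lemma 7, each test amounts to solving the safety game above for the current subgame, with cap $\widehat B$ and initial level $(\widehat B,\dots,\widehat B)$. This fits the time bound.

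Adam plays the resulting strategy in $Z$, using the vertex of $\widehat Z$ as his memory. If a sink is reached, then a true level is negative, and he continues with fixed moves. Otherwise Eve loses the play with every credit. ∎

## 5 Computing equilibria

We return to a finite game $G$ with resources, and apply Section 3 to its graph of configurations. For a level $x$, let $A(x)$ be the set of resources that are not depleted, and let $x^\circ$ be $x$ with $\bot$ replaced by $0$.

### 5.1 The pact game

**Construction.** The energy game $Z(G)$ is played in rounds. A round starts at a vertex $(s,M,A)$, where $M$ is the set of members and $A$ is the set of resources that Eve still preserves. All choices must maintain $R_i\subseteq A$ for every $i\in M$.

1. Eve chooses $M'\supseteq M$.
2. A successor $s'$ of $s$ is chosen, by Eve if the owner of $s$ is in $M'$, and by Adam otherwise.
3. Eve chooses $A'\subseteq A$ and moves to $(s',M',A')$. This edge has weight $\mathrm{cost}(s,s')$ on $A'$, and $0$ on the other coordinates.

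The edges of the first two steps have weight zero. Each pair $(\mathrm{Req},\mathrm{Resp})$ of a player $i$ gives a pair of $Z(G)$. Its first set consists of the vertices $(s,M,A)$ with $s\in\mathrm{Req}$ and $i\in M$. Its second set consists of those with $s\in\mathrm{Resp}$. Thus $Z(G)$ has $O(|S|^2\,2^{n+d})$ vertices and $m$ pairs.

**Lemma 10.** We have $(s,x)\in U_k$ if and only if $R_k\subseteq A(x)$ and Eve wins $Z(G)$ from $(s,\{k\},A(x))$ with credit $x^\circ$.

*Proof.* **Left to right.** Eve recruits and moves as the pact does. She always takes for $A'$ the resources that are not depleted after the move. By (P2), the history stays in the pact. By (P3), no resource of a member is ever depleted, so her choices are legal. No level of $Z(G)$ becomes negative, and (P3) gives the Streett pairs.

**Right to left.** Take the histories of $G$ that arise under Eve's strategy. Each arises in only one way, and we take as its members the set that she chooses in step 1. Conditions (P1) and (P2) are immediate.

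Let $i$ become a member along a branch. Since $A$ only decreases, $R_i\subseteq A$ holds from the first round on. So the levels of these resources in $Z(G)$ are their true levels, and none is depleted. Since $i$ remains a member, his pairs are satisfied. This is (P3). ∎

### 5.2 Finite machines

**Proposition 11.** For every player $k$, one can compute in time $(2|S|W)^{(d+m+2)^{O(nd)}}$ a gauge machine with the following property. Started in any configuration $c$, it plays an SPE whose outcome is won by $k$ if and only if $c\in U_k$.

*Proof.* Apply Proposition 9 to $Z(G)$, and let $K$ be its threshold. By Lemma 10, the reading $(s,x\wedge K)$ determines which sets $U_j$ contain $(s,x)$. We show that all the choices in Proposition 5 can be made with finite memory.

**Punishments.** Let $(s,x)\notin U_k$. Once a resource of $R_k$ is depleted, $k$ has lost and has no pact, so any moves will do. Until then, simulate Adam's strategy from $(s,\{k\},A(x))$. In the simulation Eve recruits nobody and copies the moves of $k$. She takes for $A'$ the resources that are not depleted, which the machine can read.

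No level of the simulation becomes negative. Since Adam's strategy is winning, the simulation never reaches a position from which Eve wins. Coordinates outside $A$ no longer change and are irrelevant. So the play avoids $U_k$ by Lemma 10. If the simulation lasts forever, a Streett pair fails, and it must be a pair of $k$. This is therefore a punishment.

**Pacts.** For each player $j$ we build a finite game $H_j$. For every reading $(s,x\wedge K)$ with $(s,x)\in U_j$, take Eve's finite-memory strategy from $(s,\{j\},A(x))$. Form the graph of the reachable pairs consisting of a vertex that starts a round and a memory state. Its edges are the rounds compatible with the strategy. Let $H_j$ be the disjoint union of these graphs. Owners, costs, objectives and the sets $R_i$ are inherited from $G$.

Let $(s,x)\in U_j$, and let $u$ be the state of $H_j$ at which its strategy starts. By the proof of Lemma 10, the histories of $H_j$ from $(u,x)$ project bijectively onto a pact $T$ for $j$. So $G|T$ is the unfolding of $H_j$ from $(u,x)$. The two have the same pacts and the same SPEs from their starting points. Moreover, the active players of $H_j$ are among those of $G$, and $j$ is not one of them.

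**The machine.** We first treat the configurations outside $U_k$, for all $k$ including $*$, by induction on the number of active players. The machine stores the type of the current phase and the player in its label.

- In a punishment phase, it runs the simulation above. It also stores the last state and the last prescribed move, in order to identify a deviator.
- In a pact phase for an active player $j$, it stores the current state of $H_j$ and runs the machine for $H_j$ given by induction. The levels in $H_j$ are the true levels, so it can supply that machine's readings. The play leaves the pact exactly when a move has no counterpart in $H_j$.

As threshold we take the largest one used in the recursion. By Proposition 5, this machine plays an SPE whose outcome $k$ loses.

For configurations in $U_k$ we follow Proposition 6(1). We run the machine for $H_k$ and $*$, and switch to the machine for $G$ and $*$ if the play leaves the pact.

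**Size.** For a game $H$ of the recursion, let $\|H\|$ be $2^{n+d}W$ times its number of states. The numbers $n,d,m,W$ do not change in the recursion. By Proposition 9 there is $e=(d+m+2)^{O(d)}$ such that $\|H\|^e$ bounds the work done on $H$, its threshold, and every $\|H_j\|$.

The recursion has depth and branching $O(n)$. Memory sizes multiply along a branch and add across branches. So the time and the size of the transition table are at most $\|G\|^{e^{O(n)}}$, which is within the stated bound. ∎

For LTL objectives, $|S|$ is doubly exponential in the input, while $m$ and $W$ are exponential. The exponent $(d+m+2)^{O(nd)}$ is then singly exponential. We obtain our first main result.

**Theorem 12.** Given a game with any number of unbounded resources, LTL objectives, arbitrary sets $R_i$ and win-or-lose payoffs, one can compute in doubly exponential time a gauge machine that plays a subgame-perfect equilibrium. For fixed objectives and fixed numbers of players and resources, the time is polynomial in the size of the arena and in $W$.

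The task is at least as hard as solving LTL games, which is 2EXPTIME-complete [19]. Indeed, with zero costs and two complementary objectives, the outcome of any equilibrium reveals who has a winning strategy.

**Theorem 13.** Suppose that all agents are careful and that each $\mathrm{Obj}_i$ implies the specification. The following are equivalent:

1. some sustainable play satisfies the specification;
2. there is a cooperative solution;
3. there is a cooperative solution that is subgame-perfect and is played by a gauge machine.

One can decide these conditions, and compute the machine, in doubly exponential time. In particular, careful agents have an SPE with a sustainable outcome whenever the arena has a sustainable play.

*Proof.* The implications from 3 to 2 and from 2 to 1 are immediate. To decide 1, apply Proposition 9 to the arena with the pairs of the controller, giving every state to Eve. If she wins, her strategy yields an ultimately periodic play $\rho\in\mathrm{Win}_0$ of doubly exponential size.

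By hypothesis, $\mathrm{Win}_i\subseteq\mathrm{Win}_0$ for every player $i$. So the SPE of Proposition 6(2) has its outcome in $\mathrm{Win}_0$. It is played by a gauge machine that follows $\rho$ and then switches to a machine of Proposition 11. The last claim is the case of the specification $\mathit{true}$. ∎

Carefulness is needed here. A lone agent who ignores a resource, and who can reach his target only by depleting it, does so in every equilibrium.

## 6 Robust synthesis and decidability

We now allow arbitrary specifications and arbitrary sets $R_i$ for the agents. We use a theorem of Mertens and Neyman [17]: a finitely branching turn-based game with finitely many players and bounded Borel payoffs has a pure $\varepsilon$-equilibrium for every $\varepsilon>0$. For integer payoffs, this gives a Nash equilibrium.

**Proposition 14.** A game is robustly solvable if and only if $c_0\in U_0$. The same holds if only ω-regular safety properties are allowed as secondary objectives.

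*Proof.* **Left to right.** Suppose that $c_0\notin U_0$. By Lemma 10 and Proposition 9, Adam has a finite-memory strategy that wins $Z(G)$ from $(s_0,\{0\},[d])$ with credit $\vec0$. Since the controller is careful, $A$ is always $[d]$.

We lift each play $\pi$ of $G$ to a play of $Z(G)$ compatible with this strategy. Consider a round at a state owned by $i$.

- If $i$ is a member, Eve recruits nobody and makes the next move of $\pi$.
- If he is not, consider the move that Adam would make if Eve recruited nobody. If it is the next move of $\pi$, she recruits nobody. Otherwise she recruits $i$ and makes the move of $\pi$ herself.

Let $F_i$ be the set of plays along which agent $i$ is never recruited. The lifting uses finite memory, so $F_i$ is an ω-regular safety property. Agent $i$ can enforce $F_i$ alone, by always making Adam's move.

Suppose that $\pi$ is the outcome of a solution for $F$. Every agent has payoff at least $1$, so every recruited agent wins $\pi$. The controller wins it too. Hence $\pi$ is sustainable and satisfies the objectives of all members. Eve therefore wins the lifted play, a contradiction.

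**Right to left.** Let $T$ be a pact for the controller, and let $F$ be any Borel secondary objectives. Take a Nash equilibrium of $G|T$ for the resulting payoffs, giving the controller a constant payoff. Extend it arbitrarily outside $T$. Its outcome is in $\mathrm{Win}_0$ by (P3).

No deviation within $T$ is profitable. If a deviation of $i$ leaves $T$, then $i$ is a member at its last prefix in $T$. By staying in $T$ from there, he would obtain payoff $2$. So his equilibrium payoff is already $2$, and he gains nothing. ∎

**Proposition 15.** If a game has a non-cooperative solution, then $c_0\in U_0$.

*Proof.* Suppose that $c_0\notin U_0$. Let $\sigma_0$ be any strategy of the controller, and let $T$ be the tree of the histories compatible with it. Only moves of the controller have been removed, so a pact for him from the root of $G|T$ would be a pact in $G$. By Proposition 5, $G|T$ has an SPE whose outcome he loses. Deviations of the agents stay in $T$, so $\sigma_0$ is not a non-cooperative solution. ∎

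Non-cooperative synthesis is itself undecidable, by a small change to the reduction of [7]. In that reduction, Player 1 spells out a run of a counter automaton on his way to a sink $W_1$. Player 2 can only let him continue or exit to one of the sinks $W_2,W_2'$. The instance is positive exactly when some sustainable play reaches $W_1$ and every exit along it causes depletion.

Make Player 1 the controller, with the specification of reaching $W_1$, and let Player 2 be satisfied by any of the three sinks. If the instance is positive, the controller follows such a play, which is then the only one that Player 2 can win. Conversely, under a non-cooperative solution a best response reaches $W_1$ sustainably. No exit along it is sustainable, since that would be another best response.

**Theorem 16.** Robust solvability is 2EXPTIME-complete for games with any number of unbounded resources, LTL objectives and an LTL specification. Every game with a non-cooperative solution is robustly solvable. For every robustly solvable game, one can compute in doubly exponential time a gauge machine that plays a subgame-perfect cooperative solution.

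*Proof.* The upper bound follows from Proposition 14, Lemma 10 and Proposition 9. For hardness, take zero costs, a specification $\varphi$, and one agent with objective $\neg\varphi$. A pact for the controller can never recruit this agent, so it is a winning strategy for $\varphi$, and [19] applies. The remaining claims follow from Propositions 14, 15 and 11. ∎

## 7 Limits of the construction

Theorem 12 lets the machine read the levels, and it assumes win-or-lose payoffs. Both features are needed.

**Proposition 17.** There is a game with one careful agent and two resources in which no SPE is played by a finite automaton that reads only the states.

*Proof.* The agent owns three states $a,b,c$, with loops of costs $(1,1)$, $(-1,0)$ and $(0,-1)$ respectively. The play starts in $a$, and the edges $a\to b\to c$ cost nothing. From $c$ he can enter a sink $L$ at cost $(-1,0)$, or a sink $R$ at cost $(0,-1)$. He wants to reach a sink.

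Let the automaton have $q$ states, and let $p=q!$. Reading one letter $p$ times or $2p$ times has the same effect on it. Consider the histories that take the three loops $(2p,p,2p)$ times and $(2p,2p,p)$ times. The automaton continues in the same way after both.

Their levels are $(p,0)$ and $(0,p)$. The agent can win after each, but only through $L$ after the first and only through $R$ after the second. So the profile is not in equilibrium at one of them. ∎

**Proposition 18.** Give every agent sustainability as his secondary objective. Then no algorithm computes a program for an SPE from the game. This holds on a family of games that all have an SPE, with two careful agents, two resources and reachability objectives.

*Proof.* Consider deterministic two-counter machines started at zero, with increment and test-and-decrement instructions and two halting locations $h_0,h_1$. By Minsky's simulation [18] and the existence of recursively inseparable sets, no total algorithm separates the machines that halt in $h_0$ from those that halt in $h_1$.

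Agent 1 first chooses one of two copies $\beta\in\{0,1\}$ of the machine. The resources hold the counters. At a test, he either takes the decrement branch at cost $-1$, or claims at no cost that the counter is zero. After a claim, agent 2 either accepts at no cost, or challenges by decrementing that counter and entering a sink. The halting locations are sinks too. In copy $\beta$, the target of agent 1 is $h_\beta$. The targets of agent 2 are $h_{1-\beta}$ and the challenge sink.

An SPE exists. Every configuration without depletion has a move that causes none. Delete the other moves and apply Proposition 5 to $*$. The deleted moves give everyone the lowest payoff, so restoring them, with arbitrary play afterwards, preserves the equilibrium.

Suppose that the machine halts in $h_o$, and consider any SPE.

In copy $o$, agent 1 obtains payoff $2$ after every prefix of the faithful simulation, by backward induction. At his own states he can make the faithful move. After a true claim, agent 2 obtains $1$ by accepting and $0$ by challenging, so he accepts.

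In the other copy, an outcome won by agent 1 would contain a false claim. Agent 2 would raise his payoff from $1$ to $2$ by challenging it. So agent 1 obtains at most $1$ there.

Every SPE therefore starts by choosing copy $o$. Computing an SPE would separate the two sets of machines. ∎

## 8 Conclusion

We have shown that equilibria can be synthesized for agents with several resources without bounding their storage. For win-or-lose LTL objectives, a subgame-perfect equilibrium is computable in doubly exponential time. When all agents are careful, its outcome can be made sustainable whenever some play is. For arbitrary specifications, synthesis becomes decidable once it may not rely on the indifference of the agents who lose, and it then has the complexity of ordinary LTL synthesis.

The sustainability guarantee of Theorem 13 concerns the outcome. After a deviation, an agent who can no longer win may be asked to deplete a resource, and Proposition 18 shows that a strict preference against doing so destroys computability. It would be useful to identify arenas in which such threats can be avoided. Our proofs also rely on the determinacy of turn-based games, and they leave concurrent arenas open.
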